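# A Short Proof of the Expansiveness Based Generalization Bound for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the generalization bound of Tian & Mao (2025) for adversarial training, with the same constants. The original proof follows two training trajectories through a recursion driven by the smoothness of the loss and the expansiveness of the training attack. We show that neither property is needed, and neither is the recursion. The trajectories coincide until the replaced example is first drawn, and they separate at bounded speed afterwards. This gives a stability estimate that is quadratic in the number of iterations, and the exponential estimate of Tian & Mao follows from $k\le 2^{k-1}$. The argument also settles a boundary case passed over in the original proof. For a fixed number of iterations, it further gives an $\mathcal O(1/n)$ generalization bound for every attack, including sign-PGD.

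## 1 Introduction

Adversarial training (AT) defends a model against small input perturbations by attacking each training example before taking a gradient step on it (Madry et al., 2019). The resulting models can be far more robust on training data than on fresh data (Rice et al., 2020), which has motivated a series of generalization analyses of AT based on algorithmic stability.

Among these, Tian & Mao (2025) allow an arbitrary perturbation $\pi$ in training and another arbitrary perturbation $J$ in evaluation. Their main result is their Theorem 4.2, which rests on the stability estimate in their Theorem 4.1. It bounds the generalization gap for non-convex losses through the *expansiveness* of $\pi$ and $J$, a measure of how strongly an attack reacts to a change of model. Their proof, the only one we know of, compares runs of AT on two neighboring training sets. At each iteration it splits the difference of the updates into a part due to the parameters and a part due to the attack, bounds each part, and then solves the resulting recursion.

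We show that the two updates never have to be compared. If the replaced example is first drawn when $k$ iterations remain, each run travels at most $k$ step lengths from the point where they part. Each value $k\ge1$ has probability at most $1/n$. Over $T$ iterations this produces the sum $1+2+\cdots+T$, whereas the bound to be proved contains at least $1+2+4+\cdots+2^T$.

This observation replaces the whole recursive analysis. Our proof is self-contained and invokes no result of Tian & Mao (2025) or of the other works cited below.

## 2 Other Related Works

**Stability of adversarial training** Xing et al. (2021) study AT as stochastic gradient descent (SGD) on a non-smooth loss, and Xiao et al. (2022) study it through approximate smoothness. The framework used here is that of Tian & Mao (2025). So is the idea of treating nearby and distant models separately when bounding the evaluation loss.

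**Uniform stability and the first draw** The exchange argument relating stability to generalization goes back to Bousquet & Elisseeff (2002), and we reproduce it in the form given by Hardt et al. (2016). The latter work also uses the boundedness of gradient steps and the fact that two runs agree until the replaced example is drawn, in combination with a growth recursion. Bassily et al. (2020) use the same fact for non-smooth convex losses.

The closest arguments to ours are in two later works. Lei (2023, Corollary 4.15) bounds the argument stability of SGD by $2RT/n$ when the output has norm at most $R$. Shin & Park (2026) obtain an $\mathcal O(T^2/n)$ stability bound for SGD with rounding under a Lipschitz condition alone. We therefore claim no novelty for the first-draw idea or for the order $T^2/n$. Our contribution is to show that this elementary reasoning proves the theorem of Tian & Mao in full.

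## 3 Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. An example is a pair $z=(x,y)\in\mathbb R^d\times\mathcal Y$, and $f(w,x,y)$ is its loss under the parameter $w\in\mathcal W$. All maps are taken to be measurable and all risks integrable. Tian & Mao (2025) assume that there are positive constants $L_{\mathcal X},L_{\mathcal W},\Gamma_{\mathcal X},\beta$ such that, for all arguments,

$$|f(w,x,y)-f(w',x',y)|\le L_{\mathcal X}\|x-x'\|+L_{\mathcal W}\|w-w'\|,\tag{1}$$

$$\|\nabla_w f(w,x,y)-\nabla_w f(w',x',y)\|\le \Gamma_{\mathcal X}\|x-x'\|+\beta\|w-w'\|.\tag{2}$$

We will use only (1). The domain $\mathcal W$ on which $f$ is differentiated is an open subset of a Euclidean space, for example the whole space, and it contains all iterates. Hence (1) gives $\|\nabla_w f\|\le L_{\mathcal W}$. Domains that are not open are treated in Appendix B.

**Perturbations and expansiveness** A perturbation is a map $J(x;y,w)\in\mathbb R^d$ with $\|J(x;y,w)-x\|_\infty\le\epsilon$. Two perturbed versions of one input are thus at Euclidean distance at most $2\epsilon\sqrt d$. The loss induced by $J$ is $f_J(w,z):=f(w,J(x;y,w),y)$. For $c\ge0$, the $c$-expansiveness of $J$ is

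$$q_c(J):=\sup_{(x,y)}\ \sup_{\|w-w'\|>c}\frac{\|J(x;y,w)-J(x;y,w')\|}{\|w-w'\|},$$

where an empty supremum is $0$.

**AT algorithms** Let $\pi$ be a perturbation and $S=(z_1,\dots,z_n)$ a training set. The algorithm $A_\pi$ starts from a point $w_0$ that does not depend on $S$. For $t=1,\dots,T$, it draws a fresh uniform index $i_t\in\{1,\dots,n\}$ and sets

$$w_t=w_{t-1}-\tau_t\nabla_w f\big(w_{t-1},\pi(x_{i_t};y_{i_t},w_{t-1}),y_{i_t}\big).$$

Here $\tau_t\ge0$, and the gradient acts on the first argument of $f$ only. The output is $A_\pi(S)=w_T$. As in Tian & Mao (2025), runs that are being compared share their initial point and their indices.

**Generalization and stability** For $S\sim\mathcal D^n$, the expected generalization gap of an algorithm $A$ is

$$\mathrm{GG}_n(J,A):=\mathbb E_{S,A}\Big[\mathbb E_{z\sim\mathcal D}f_J(A(S),z)-\frac1n\sum_{i=1}^n f_J(A(S),z_i)\Big].$$

Write $S\simeq S'$ if the two sets differ in at most one position. The uniform stability and the uniform argument stability (UAS) of $A$ are

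$$\Delta_n(J,A):=\sup_{S\simeq S'}\sup_z\mathbb E_A\big[f_J(A(S),z)-f_J(A(S'),z)\big],$$

$$\delta_n(A):=\sup_{S\simeq S'}\mathbb E_A\|A(S)-A(S')\|.$$

Finally, following Tian & Mao (2025), let $S_*\simeq S_*'$ attain the outer supremum in $\Delta_n(J,A_\pi)$, and put

$$Q(c^*):=\Pr\big[\|A_\pi(S_*)-A_\pi(S'_*)\|<c^*\big].$$

If no pair attains it, take $Q(c^*)$ to be the supremum of this probability over all neighboring pairs.

## 4 Uniform Stability of Adversarial Training

The bounds of Tian & Mao (2025) are expressed through the quantity

$$B_c:=\frac{2L_{\mathcal W}}{n\beta}\sum_{t=0}^T\big(2+q_c(\pi)\Gamma_{\mathcal X}/\beta\big)^t.$$

We number the next two theorems to match theirs, and begin with the UAS.

**Theorem 4.1.** *Let $f$ satisfy (1) and let $\tau_t\le1/\beta$ for all $t$. Then, for every perturbation $\pi$ and every $c>0$,*

$$\delta_n(A_\pi)\le\frac{L_{\mathcal W}T(T+1)}{n\beta}\le B_c.\tag{3}$$

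The proof is in Appendix A. The main theorem carries this estimate over to the induced loss.

**Theorem 4.2.** *In the setting of Theorem 4.1, for all perturbations $J$ and $\pi$, every $c^*\ge0$ and every $c>0$,*

$$\mathrm{GG}_n(J,A_\pi)\le\big(L_{\mathcal X}q_{c^*}(J)+L_{\mathcal W}\big)B_c+2L_{\mathcal X}\epsilon\sqrt d\,Q(c^*).\tag{4}$$

This too is proved in Appendix A. The inequalities $\delta_n(A_\pi)\le B_c$ and (4) are exactly (9) and (10) of Tian & Mao (2025). They are stated there for *some* $c>0$, under both (1) and (2). Here they hold for *every* $c>0$, under (1) alone.

**Comparison with the existing proof** The original argument decomposes each update, applies smoothness in $w$ and in $x$, applies the expansiveness of $\pi$, and unrolls a recursion. To make expansiveness applicable at every iteration, it chooses $c$ as the least nonzero distance between the trajectories over all times and all index sequences. Our proof has none of these steps. Its only information about a gradient step is its length.

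The proof of Theorem 4.2 also covers the case of two outputs at distance exactly $c^*$. This case falls outside both $q_{c^*}$ and $Q(c^*)$, since both are defined by strict inequalities. The original proof applies expansiveness to it nonetheless, in its equation (23). Under that reading of the definition, Step 3 of our proof is unnecessary. We include it to prove the statement as printed.

## 5 Revisit of Sign-PGD Based AT

When $J$ is the projected gradient attack with signed gradients (sign-PGD), Corollary 5.2 of Tian & Mao (2025) gives a bound that tends to a positive constant as $n$ grows. The first-draw argument explains this constant. With probability $(1-1/n)^T$, the replaced example is never drawn and the two outputs are equal. Therefore $Q(c^*)\ge(1-1/n)^T$ for every $c^*>0$. The last term of (4) charges these runs the largest possible change of the attack, although their losses are identical. Omitting that charge gives the following.

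**Corollary 5.1.** *In the setting of Theorem 4.1, for all perturbations $J$ and $\pi$,*

$$\mathrm{GG}_n(J,A_\pi)\le\frac{L_{\mathcal W}^2T(T+1)}{n\beta}+\frac{2L_{\mathcal X}\epsilon\sqrt d\,T}{n}.$$

The proof is in Appendix A. With the other constants fixed, the bound vanishes whenever $T=o(\sqrt n)$, even for discontinuous attacks.

## 6 Limitations

Our estimates are useful only when $T$ is small relative to $n$. They show that the expansiveness of $\pi$ is not needed for the non-convex bound, but they do not determine its effect over many epochs, the regime of the experiments of Tian & Mao (2025). We also do not reprove their separate refinements for convex and strongly convex losses (their Theorem 4.3 and Corollary 4.4), which can be sharper than (3).

## References

R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020. arXiv:2006.06914.

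O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023. arXiv:2206.07082.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083, 2019.

L. Rice, E. Wong and J. Z. Kolter. Overfitting in adversarially robust deep learning. *ICML*, 2020.

J. Shin and S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

R. Tian and Y. Mao. Algorithmic stability based generalization bounds for adversarial training. *ICLR*, 2025.

J. Xiao, Y. Fan, R. Sun, J. Wang and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022. arXiv:2210.00960.

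Y. Xing, Q. Song and G. Cheng. On the algorithmic stability of adversarial training. *NeurIPS*, 2021.

## A Proofs

Let $b:=2L_{\mathcal W}/\beta$. For training sets $S,S'$ that agree outside position $j$, write $w=A_\pi(S)$, $w'=A_\pi(S')$ and $Z=\|w-w'\|$.

**Proof of Theorem 4.1** Let $K$ count the iterations from the first draw of $j$ to the end, that draw included. Set $K=0$ if $j$ is never drawn. The two runs agree through the first $T-K$ iterations, and each moves by at most $b/2$ in every remaining iteration. Moreover, $K=k\ge1$ requires $i_{T-k+1}=j$. Thus

$$Z\le bK,\qquad \Pr[K=k]\le\frac1n\quad(1\le k\le T).\tag{5}$$

Since $k\le2^{k-1}$ for every integer $k\ge1$,

$$\mathbb EZ\le\frac bn\sum_{k=1}^Tk\le\frac bn\sum_{t=0}^{T-1}2^t\le B_c.\tag{6}$$

Taking the supremum over $S\simeq S'$ gives (3). $\square$

**Proof of Theorem 4.2** Put $q=q_{c^*}(J)$. We may assume $q<\infty$, since otherwise the right side of (4) is infinite.

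*Step 1: exchanging an example.* Draw $S\sim\mathcal D^n$ and $z\sim\mathcal D$ independently, and let $S^i$ be $S$ with $z_i$ replaced by $z$. The pairs $(S,z_i)$ and $(S^i,z)$ have the same law, so

$$\mathrm{GG}_n(J,A_\pi)=\frac1n\sum_{i=1}^n\mathbb E\big[f_J(A_\pi(S),z)-f_J(A_\pi(S^i),z)\big]\le\Delta_n(J,A_\pi).\tag{7}$$

*Step 2: comparing the losses.* Fix $S\simeq S'$ and $z=(x,y)$, and abbreviate $J(x;y,v)$ by $J_v$. We claim that

$$\|J_w-J_{w'}\|\le qZ+2\epsilon\sqrt d\,\mathbf 1\{Z<c^*\}+2qc^*\mathbf 1\{Z=c^*\}\tag{8}$$

and

$$2c^*\Pr[Z=c^*]\le\frac bn\,2^T.\tag{9}$$

For $Z>c^*$, inequality (8) is the definition of $q$. For $Z<c^*$, it follows from $\|J_w-J_{w'}\|\le2\epsilon\sqrt d$. Step 3 verifies both claims about the event $Z=c^*$.

The right side of (9) is the term $t=T$ left unused in (6), so $\mathbb EZ+2c^*\Pr[Z=c^*]\le B_c$. By (1) and (8),

$$\begin{aligned}\mathbb E\big[f_J(w,z)-f_J(w',z)\big]&\le L_{\mathcal W}\,\mathbb EZ+L_{\mathcal X}\,\mathbb E\|J_w-J_{w'}\|\\&\le(L_{\mathcal W}+L_{\mathcal X}q)B_c+2L_{\mathcal X}\epsilon\sqrt d\,\Pr[Z<c^*].\end{aligned}$$

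Take the supremum over $z$ and choose $(S,S')=(S_*,S_*')$, or take the supremum over pairs if no maximizer exists. Together with (7), this gives (4).

*Step 3: the boundary case $Z=c^*$.* If $c^*=0$, then $w=w'$ on this event and both claims are immediate. Let $c^*>0$.

For (8), extend the segment from $w$ to $w'$ by a length $s>0$ at each end, reaching $u$ beyond $w$ and $u'$ beyond $w'$. For small $s$, both points lie in the open set $\mathcal W$. The path $w\to u'\to u\to w'$ has legs of lengths $c^*+s$, $c^*+2s$ and $c^*+s$, all greater than $c^*$. Hence $\|J_w-J_{w'}\|\le q(3c^*+4s)$. Letting $s\to0$ gives (8).

For (9), let $m=\lceil c^*/b\rceil$. By (5), $Z=c^*$ forces $K\ge m$, which is impossible if $m>T$. If $m\le T$, then (5) gives

$$c^*\Pr[Z=c^*]\le\frac bn\,m(T+1-m)\le\frac bn\,2^{m-1}2^{T-m}=\frac bn\,2^{T-1}.\qquad\square$$

**Proof of Corollary 5.1** If $K=0$ then $w=w'$, so (1) gives

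$$f_J(w,z)-f_J(w',z)\le L_{\mathcal W}Z+2L_{\mathcal X}\epsilon\sqrt d\,\mathbf 1\{K>0\}.$$

Take expectations, use (3) and $\Pr[K>0]\le T/n$, and apply (7). $\square$

## B Parameter Sets That Are Not Open

Tian & Mao (2025) do not specify which subsets $\mathcal W$ are allowed. We used openness in two places: to deduce $\|\nabla_wf\|\le L_{\mathcal W}$ from (1), and in Step 3. Their proof uses the same gradient bound, and it uses the expansiveness inequality at distance exactly $c^*$. If these two properties are granted, the last term of (8) disappears and our proof works on an arbitrary $\mathcal W$ without Step 3. It therefore covers every case that the original proof covers.

With the strict inequalities as printed and no condition on $\mathcal W$, inequality (4) can fail. Take $n=T=d=\epsilon=1$, $\mathcal Y=\{\pm1\}$ and $\mathcal W=[-1,1]\cup[99,100]$, and let

$$f(w,x,y)=y(6x-w),\qquad \pi(x;y,w)=x,\qquad J(x;y,w)=x-w\,\mathbf 1\{|w|\le1\}.$$

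Conditions (1) and (2) hold with $L_{\mathcal X}=6$ and $L_{\mathcal W}=\Gamma_{\mathcal X}=\beta=1$. Under $\mathcal D$, let $x=0$ and let $y$ be uniform. With $w_0=0$ and $\tau_1=1$, the output is the training label. Its empirical $J$-loss is $-7$ and its population $J$-loss is $0$, so $\mathrm{GG}_1(J,A_\pi)=7$.

Now take $c^*=2$. Any maximizing pair has opposite labels, so its outputs are at distance exactly $2$ and $Q(2)=0$. Also $q_2(J)=1/98$, and $q_c(\pi)=0$ for every $c$, so $B_c=6$. The right side of (4) is then $6(1+6/98)<7$. Some condition such as openness is therefore needed for the printed statement to be true.
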